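# Blind Separation of Non-Negative Sources from Rare Zeros: A Convex Analysis Criterion Beyond Local Dominance

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies exact blind separation of $N$ non-negative sources from noise-free mixtures with a mixing matrix of full column rank. Chan, Ma, Chi and Wang proved that locally dominant sources are the extreme points of a polyhedron built from the observations. We replace local dominance by a weaker counting condition: each source vanishes at $m$ or more samples where any other given source is active, and non-negative combinations of the sources cancel at no more than $h<m/2$ samples. The sources are then the extreme points whose depth, suitably defined, exceeds $h$. Given $m$, $h$ and a bound on the dynamic range of the sources, a randomized method finds them, in polynomial time when $h=0$.

For i.i.d. samples with continuous non-zero amplitudes, let $\alpha$ bound from below the probability that one source is zero while another is active. Let $\tau$ be a lower quantile of the normalized non-zero amplitudes. Then $\exp\big(O(\sqrt{N\log(1/\alpha)\log(N/(\alpha\tau))})\big)+(N/\alpha)^{O(1)}$ samples and real-number operations suffice, however the sources depend on one another. This is $\exp(O(\sqrt N\log N))$ when $\alpha$ and $\tau$ are inverse polynomial in $N$, so it covers data in which every sample mixes $N-1$ sources. The earlier general guarantees known to us are exponential in $N$ for such data.

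**Index Terms:** Blind separation, Non-negative sources, Convex analysis criterion, Linear program, Stochastic localization, Subexponential algorithm

## I. INTRODUCTION

Mixtures of non-negative signals arise in biomedical imaging, remote sensing and spectroscopy. The sources in these fields are often strongly dependent, so non-negative blind source separation (nBSS) has come to rely on geometry. A basic result is the convex analysis of mixtures of non-negative sources (CAMNS) of Chan, Ma, Chi and Wang [1]. It assumes *local dominance*: each source has a sample at which it alone is active. The sources are then the extreme points of an observable polyhedron, and linear programs (LPs) find them in polynomial time. The same assumption is called separability in non-negative matrix factorization [2]–[4].

One line of later work allows mixed samples, provided that they are well spread. Under the sufficiently scattered condition [5], volume minimization identifies the sources [6], [7]. A quantitative version of that condition also gives robustness to noise [8].

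A second line uses the zeros of the sources. Sparse component analysis [9] and the facet-based method of Abdolali and Gillis [10] look for hyperplanes that contain many samples. Very few zeros are needed for identifiability, but finding the hyperplanes is expensive:

- The methods of [10] enumerate facets or solve mixed-integer programs.
- Random sample consensus (RANSAC) [11] needs about $\alpha^{-(N-1)}$ trials to find a hyperplane holding a fraction $\alpha$ of the samples.
- The polynomial method of Hardt and Moitra [12] requires $\alpha>1-1/N$. The lifting of [13] requires a degree of order $N\log(1/\alpha)$.
- Ge and Zou [14] give a polynomial method when each relevant face contains a sample inside the convex hull of other samples. Their sample bound for this event grows as $(4k)^k$ for faces with $k$ active sources.
- The polynomial dictionary learning guarantees of [15], [16] assume independent coefficients.

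In this paper we extend the CAMNS criterion to a counting condition that contains local dominance (Theorem 1). We then give a method for the extended criterion whose cost falls as the number of zeros grows (Theorem 2). For random sources with continuous amplitudes, the exponent $N\log(1/\alpha)$ of RANSAC becomes $\sqrt{N\log(1/\alpha)\log(N/(\alpha\tau))}$, where $\tau$ is an amplitude quantile (Corollary 1). The price is a number of samples of the same subexponential order. The zeros may be rare, since $\alpha$ enters only through its logarithm. Section VII shows that our key step owes this feature to non-negativity. It also gives an example that is separated in time polynomial in the data length, although local dominance, sufficient scattering and the condition of [14] all fail.

Several ingredients come from elsewhere. Recognizing sources by counting zeros is the idea of [9], [10], and descending through faces is close to [14]. Our reweighting is a discrete form of Eldan's stochastic localization [17], viewed as a Gaussian channel as in [18]. It is combined with an outlier test like that of [19]. A lucky Gaussian draw underlies the square-root bounds for low-rank matrices in [20], [21] and the halfspace learner of [22].

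The closest combinatorial results are those of Hunter, Milojević, Sudakov and Tomon [23]. They find all-zero submatrices with exponent $\sqrt{N\log(1/\alpha)}$ in intersection matrices of set systems. They also treat non-negative matrices that have no entry in $(0,1)$ and have mean at most $1/2$. Our Proposition 1 is algorithmic and allows real amplitudes together with rare zeros.

Section II states the problem, and Section III collects background. Section IV develops the criterion. Sections V and VI turn it into a method. Section VII gives the example and two limits, and Section VIII concludes. The longer proofs are in the Appendix.

## II. PROBLEM STATEMENT AND ASSUMPTIONS

We use the following notation.

| Symbol | Meaning |
|---|---|
| $\mathbb R_+^L$, $\succeq$ | Non-negative $L$-vectors, componentwise inequality |
| $\mathbf 1$, $\mathbf e_i$ | All-one vector, $i$th unit vector |
| $\Vert\cdot\Vert$, $\log$ | Euclidean norm, natural logarithm |
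| $\#G$ | Number of elements of a set $G$ |
| $d(\mathbf u,\mathbf v)$ | $\#\{n: u[n]=0<v[n]\}$, for $\mathbf u,\mathbf v\in\mathbb R_+^L$ |

There are $N\ge2$ sources $\mathbf s_j\in\mathbb R^L$ and $M$ observations

$$\mathbf x_i=\sum_{j=1}^N a_{ij}\mathbf s_j,\qquad i=1,\dots,M, \tag{1}$$

where $\mathbf A=(a_{ij})$ is unknown. We call $\mathbf s[n]=(s_1[n],\dots,s_N[n])^T$ the $n$th sample. The assumptions of [1] are:

- **(A1)** $\mathbf s_j\succeq\mathbf 0$ for every $j$.
- **(A2)** For every $j$, there is a sample at which $\mathbf s_j$ is the only non-zero source.
- **(A3)** $\mathbf A\mathbf 1=\mathbf 1$.
- **(A4)** $\mathbf A$ has full column rank.

We keep (A1) and (A4), and use (A3) only to fix the scale of the sources. In place of (A2) we assume:

- **(B)** There are integers $m>2h\ge0$ such that
  - **(B1)** $d(\mathbf s_i,\mathbf s_j)\ge m$ for all $i\ne j$;
  - **(B2)** if $\mathbf v=\sum_k\theta_k\mathbf s_k\succeq\mathbf 0$ and $\theta_j\neq0$, then $d(\mathbf v,\mathbf s_j)\le h$.

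Condition (B1) with $m=1$ is the subset separability of [14]. Condition (B2) limits cancellation. A combination that involves $\mathbf s_j$ can vanish where $\mathbf s_j$ is active only if other sources cancel it there. Only combinations that are non-negative at every sample are restricted.

**Lemma 1.** *Assume (A1).*

1. *(A2) implies (B) with $m=1$ and $h=0$.*
2. *Suppose that the sources are random and that, given the positions of their zeros, their non-zero entries have a joint density. Then (B2) holds with $h=N-1$ almost surely.*
3. *(B) implies that the sources are linearly independent.*

The proof is in Appendix A. For continuous amplitudes, (B) therefore asks only for $m\ge 2N-1$. Coarsely quantized sources may have a much larger $h$.

Two further quantities affect the cost of separation. The first is $\Gamma=L/m$. It is at least $2$, because $d(\mathbf s_1,\mathbf s_2)+d(\mathbf s_2,\mathbf s_1)\le L$. The second is a *dynamic range*, by which we mean any $R\ge1$ such that

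$$\#\Big\{n:\ 0<s_i[n]<\frac{\Vert\mathbf s_i\Vert}{R\sqrt L}\Big\}\le \frac mN,\qquad i=1,\dots,N. \tag{2}$$

Such an $R$ always exists. For instance, one may take the largest ratio between two positive values of the same source.

Costs are counted in the real-number model. An *operation* is an arithmetic step, a comparison, an elementary function evaluation, a uniform or Gaussian draw, an eigendecomposition of order at most $N$, or an LP with $O(L)$ variables and constraints.

## III. SOME BASIC CONCEPTS OF CONVEX ANALYSIS AND INFORMATION

Let $\mathcal W$ be a subspace of $\mathbb R^L$ and let $G$ be a set of indices. Then

$$\mathcal F(\mathcal W,G)=\{\mathbf v\in\mathcal W:\ \mathbf v\succeq\mathbf 0,\ v[n]=0\text{ for }n\in G\} \tag{3}$$

is a face of the cone $\mathcal W\cap\mathbb R_+^L$. One LP finds its linear span. Maximize $\mathbf 1^T\mathbf u$ subject to $\mathbf 0\preceq\mathbf u\preceq\mathbf 1$, $\mathbf u\preceq\mathbf v$ and $\mathbf v\in\mathcal F(\mathcal W,G)$. The optimal $\mathbf u$ is the indicator of the union of the supports of the vectors in the face. The span consists of the vectors of $\mathcal W$ that vanish outside this union.

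A non-zero vector $\mathbf v$ of the cone spans an *extreme ray* exactly when every vector of the cone that vanishes on the zeros of $\mathbf v$ is a multiple of $\mathbf v$. We also use the triangle inequality

$$d(\mathbf u,\mathbf v')\le d(\mathbf u,\mathbf v)+d(\mathbf v,\mathbf v'), \tag{4}$$

which follows by splitting the indices according to whether $v[n]>0$.

We need the chain rule and the data processing inequality for the mutual information $I$, and two further standard facts [24]. First, $I(X;Y)$ is at most the expected Kullback–Leibler divergence of the conditional law of $Y$ given $X$ from any fixed law. Second, if an event has probability at most $e^{-K}$ under the product of the marginals of $(X,Y)$, then its joint probability is at most

$$\big(I(X;Y)+\log2\big)/K. \tag{5}$$

## IV. NEW NBSS CRITERION BY DEPTH

By (A4), the observable space $\mathcal V=\operatorname{span}\{\mathbf x_1,\dots,\mathbf x_M\}$ is the span of the sources. Define

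$$\mathcal C=\mathcal V\cap\mathbb R_+^L,\qquad \mathcal S=\operatorname{aff}\{\mathbf x_1,\dots,\mathbf x_M\}\cap\mathbb R_+^L .$$

The set $\mathcal S$ is the polyhedron of [1]. Without local dominance, it can have many extreme points that are not sources. To tell them apart, define the *depth* of a non-zero $\mathbf v\in\mathcal C$ by

$$\delta(\mathbf v)=\min\{d(\mathbf v,\mathbf u):\ \mathbf u\in\mathcal C,\ \mathbf u\notin\mathbb R\mathbf v\}. \tag{6}$$

The depth depends only on the observations. It is positive exactly when $\mathbf v$ spans an extreme ray.

**Theorem 1. (nBSS criterion by depth)** *Assume (A1), (A4) and (B).*

1. *Every source has depth at least $m-h>h$.*
2. *Every non-zero $\mathbf v\in\mathcal C$ that is not a multiple of a source satisfies $\delta(\mathbf v)\le d(\mathbf v,\mathbf s_j)\le h$ for some $j$.*

*If (A3) also holds, the points of $\mathcal S$ of depth greater than $h$ are exactly $\mathbf s_1,\dots,\mathbf s_N$.*

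*Proof:* Let $\mathbf u\in\mathcal C\setminus\mathbb R\mathbf s_i$. Its expansion in the sources has a non-zero coefficient at some $j\ne i$. By (B1), (4) and (B2),

$$m\le d(\mathbf s_i,\mathbf s_j)\le d(\mathbf s_i,\mathbf u)+h.$$

This proves the first claim. For the second, apply (B2) to any source that appears in the expansion of $\mathbf v$.

Under (A3) and (A4), the observations and the sources have the same affine hull [1, Lemma 1]. By linear independence, the only multiple of $\mathbf s_i$ in this hull is $\mathbf s_i$ itself. ∎

When $h=0$, Theorem 1 says that the sources span all the extreme rays of $\mathcal C$. Under (A3) this gives $\mathcal S=\operatorname{conv}\{\mathbf s_1,\dots,\mathbf s_N\}$. By Lemma 1, Theorem 1 of [1] is this special case. The main difficulty for $h>0$ is to find the deep rays without listing the others.

## V. LINEAR PROGRAMMING ON FACES

Throughout this section we assume (A1), (A4) and (B). For $T\subseteq\{1,\dots,N\}$, call $\mathcal V_T=\operatorname{span}\{\mathbf s_j:j\in T\}$ a *source subspace*. The method will know such a subspace only through a basis matrix. Write the rows of that matrix as $\mathbf z_n^T$, and let $\Omega=\{n:\mathbf z_n\ne\mathbf 0\}$. Every $\mathbf v\in\mathcal V_T$ has the form $v[n]=\mathbf w^T\mathbf z_n$ for some $\mathbf w$.

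Any sufficiently large set of samples can be converted into a smaller source subspace.

**Lemma 2.** *Given a basis of $\mathcal V_T$ and any $G\subseteq\Omega$ with $\#G>N^2h$, one can compute, in polynomially many operations, a source subspace $\mathcal V_{T'}$ with $T'\subsetneq T$. The set $T'$ contains every $i\in T$ for which $\mathbf s_i$ vanishes on $G$.*

The proof is in Appendix B. The lemma returns a source subspace, possibly $\{\mathbf 0\}$, whatever $G$ is. An unlucky choice of $G$ can therefore do no harm.

When $m/h$ is small, we use a version of RANSAC [11] instead.

**Lemma 3.** *Given $m$, $h$ and $\varepsilon\in(0,1/2]$, the sources can be found up to order and positive scaling, with probability at least $1-\varepsilon$, in $\Gamma^{4N}\operatorname{poly}(L,M,\log(1/\varepsilon))$ operations.*

The proof is in Appendix C.

## VI. REWEIGHTING METHOD FOR THE NEW CRITERION

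### A. Finding Many Zeros of an Unknown Signal

To use Lemma 2, we need many zeros of one source. Drawing them uniformly costs a factor of up to $\Gamma$ for each zero. The procedure in Table I first changes the sampling distribution by applying a sequence of Gaussian windows around a random sample. Its parameters are

$$J=\lceil\log_2(128N\Gamma^2R^2)\rceil,\qquad K\ge16J,\qquad t=\frac{K}{256NJ}. \tag{7}$$

**TABLE I. The reweighting procedure**

**Given** vectors $\mathbf z_k\in\mathbb R^D$ for $k\in\Omega$, with $D\le N$, and the parameters (7).

**Step 1.** Let $\mu_0$ be uniform on $\Omega$. Draw an *anchor* $n_0$ from $\mu_0$.

**Step 2.** For $j=0,\dots,J-1$, do the following.

- Put $\boldsymbol\Sigma_j=\sum_k\mu_j(k)\mathbf z_k\mathbf z_k^T$. For $k$ in the support of $\mu_j$, put $\mathbf y_{j,k}=(\boldsymbol\Sigma_j^{\dagger})^{1/2}\mathbf z_k$, where $\dagger$ denotes the pseudo-inverse. Let $H_j$ be the set of these $k$ with $\Vert\mathbf y_{j,k}\Vert^2>16N$.
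- If $n_0\in H_j$, record the outcome $o_j=*$ and set $\mu_{j+1}=\mu_j(\cdot\mid H_j)$.
- Otherwise, draw $\mathbf g_j\sim\mathcal N(\mathbf 0,\mathbf I_D)$ and record $o_j=\sqrt t\,\mathbf y_{j,n_0}+\mathbf g_j$. Define the probability distribution

$$\mu_{j+1}(k)\ \propto\ \mu_j(k)\,1_{\{k\notin H_j\}}\exp\big(-\tfrac12\Vert o_j-\sqrt t\,\mathbf y_{j,k}\Vert^2\big).$$

**Step 3.** Draw $8N$ indices independently from $\mu_J$. Output the set $G$ of all $k\in\Omega$ for which $\mathbf z_k$ lies in the span of the drawn vectors.

---

**Proposition 1.** *Let $\#\Omega\le L$ and $\Gamma=L/m\ge2$. Suppose that $v[k]=\mathbf w^T\mathbf z_k$ is non-negative on $\Omega$ and that its zero set $Z$ has at least $m$ elements. Suppose also that, for some $\sigma>0$,*

$$\sum_{k\in\Omega}v[k]^2\le L\sigma^2,\qquad \#\{k:0<v[k]<\sigma/R\}\le m/N .$$

*Then the procedure in Table I, which does not know $\mathbf w$, returns a set $G\subseteq Z$ with $\#G>e^{-K}m$ with probability at least*

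$$p=e^{-74}\,\Gamma^{-1}\exp\Big(-\frac{2048\,NJ\log(16\Gamma)}{K}\Big). \tag{8}$$

The proof is in Appendix D, and its idea is as follows. If the noise $\mathbf g_j$ leans in the right direction, the window multiplies the weight of sample $k$ by an extra factor $e^{-\lambda v[k]}$. Since $v\ge0$, this factor preserves the zeros and suppresses everything else.

Each window reveals little about the anchor, so the final distribution remains spread over many samples. A supermartingale shows that the total improbability of the required leaning grows only logarithmically with $\Gamma$.

### B. The Complete Method

Table II combines the preceding tools.

**TABLE II. The separation method**

**Given** the observations, $m$, $h$, $R$ and $\varepsilon$. Put $N=\dim\mathcal V$.

**Step 1.** If $h\ge1$, set $K=\log\big(m/(N^2h)\big)$. If $h\ge1$ and $K<16J$, use Lemma 3 and stop.

**Step 2.** Start with the list $\{\mathcal V\}$. Perform Steps 3 and 4 a total of $N-1$ times.

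**Step 3.** For each listed subspace of dimension at least two, generate subsets $G$ of its index set $\Omega$ as follows.

- If $h=0$, take all singletons.
- If $h\ge1$, run Table I independently $\lceil p^{-1}\log(N^2/\varepsilon)\rceil$ times.

Apply Lemma 2 to each $G$ with $\#G>N^2h$. Replace the subspace by the results.

**Step 4.** Scan the list, keeping a subspace only if it is not contained in the sum of those already kept.

**Step 5.** Output a non-negative generator of each listed line.

---

**Theorem 2. (Cost of exact separation)** *Assume (A1), (A4) and (B). Let $m$, $h$, a dynamic range $R$ and $\varepsilon\in(0,1/2]$ be given. With probability at least $1-\varepsilon$, the method in Table II returns all the sources, up to order and positive scaling. It uses at most*

$$\operatorname{poly}\big(L,M,\log\tfrac1\varepsilon\big)\cdot\exp\Big(C\,N\log\Gamma\cdot\min\Big\{1,\ \frac{\log(N\Gamma R)}{\log(m/h)}\Big\}\Big) \tag{9}$$

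*operations. Here $C$ is an absolute constant, and the fraction is read as zero when $h=0$. Under (A3), intersecting the output rays with $\mathcal S$ gives the exact scales.*

The proof is in Appendix E. For $h=0$ the cost is polynomial, as it is in [1]. For $h\ge1$, the exponent of RANSAC is divided by a quantity of order $\log(m/h)/\log(N\Gamma R)$ whenever this quantity is large. The conditioning of $\mathbf A$ plays no role.

### C. Random Dependent Sources

**Corollary 1.** *Assume (A4), and let the samples be i.i.d. copies of a random vector $\boldsymbol\xi\in\mathbb R_+^N$. Suppose that, for given $\alpha,\tau\in(0,1]$:*

1. *conditionally on the support of $\boldsymbol\xi$, its non-zero coordinates have a joint density;*
2. *$\Pr[\xi_i=0<\xi_j]\ge\alpha$ for all $i\ne j$;*
3. *$\mathbb E\,\xi_i^2\le1$ and $\Pr[0<\xi_i<\tau]\le\alpha/(8N)$ for all $i$.*

*If*

$$L\ \ge\ \max\Big\{\Big(\frac{64N}{\alpha}\Big)^2,\ \exp\sqrt{N\log\frac1\alpha\,\log\frac{N}{\alpha\tau}}\Big\}, \tag{10}$$

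*then the sources are recovered exactly, up to order and positive scaling, with probability at least $0.9$, in $\operatorname{poly}(L,M)$ operations.*

The proof is in Appendix F. The third condition involves only the marginals. If their continuous parts have densities at most $\beta\ge1$, then $\tau=\alpha/(8N\beta)$ works. For $\beta\le N^{O(1)}$ and $M\le N^{O(1)}$, we obtain the following comparison.

| $\alpha$ | RANSAC trials, $\alpha^{-(N-1)}$ | Samples and operations in Corollary 1 |
|---|---|---|
| $N^{-c}$, $c>0$ | $\exp(\Theta(N\log N))$ | $\exp(O(\sqrt N\log N))$ |
| $\exp(-N^{\gamma})$, $0<\gamma<1/2$ | $\exp(\Theta(N^{1+\gamma}))$ | $\exp(O(N^{1/2+\gamma}))$ |

## VII. AN EXAMPLE AND TWO LIMITS

### A. One Zero per Sample

Generate each sample independently as follows. Choose $i$ uniformly from $\{1,\dots,N\}$ and set $\xi_i=0$. Draw $\xi_{i+1}$ uniformly from $[5,6]$, with indices taken modulo $N$. Draw the remaining coordinates independently and uniformly from $[1,2]$.

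Let $N$ be large and $L=\lceil\exp(2\sqrt N\log N)\rceil$. Corollary 1 applies to $\boldsymbol\xi/6$ with $\alpha=1/N$ and $\tau=1/6$. The sources are therefore separated in $\operatorname{poly}(L,M)$ operations.

Local dominance fails, since every sample has $N-1$ active sources. RANSAC needs about $N^{N-1}=L^{\Omega(\sqrt N)}$ trials to draw $N-1$ zeros of a given source.

*Sufficient scattering fails under every rescaling of the sources.* That condition requires the cone generated by the samples to contain $\{\mathbf u:\mathbf 1^T\mathbf u\ge\sqrt{N-1}\,\Vert\mathbf u\Vert\}$, and hence each $\mathbf 1-\mathbf e_i$. Suppose that it holds after each source $j$ is divided by some $c_j>0$. Then the vector $(c_1,\dots,c_N)$, with its $i$th entry set to zero, is a non-negative combination of samples with $\xi_i=0$. All these samples satisfy $\xi_{i+1}>2\xi_{i+2}$. Thus $c_{i+1}>2c_{i+2}$ for every $i$, which is impossible around a cycle.

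*The filling condition of [14] fails with probability tending to one.* That condition requires some sample to be a non-negative combination of others. Suppose that $\mathbf s[n]=\sum_{k\neq n}\gamma_k\mathbf s[k]$ with $\gamma_k\ge0$. All samples used must have the same zero coordinate $i$ as $\mathbf s[n]$. Coordinate $i+2$ then gives $\sum_k\gamma_k\le2$.

Fix $P=\lfloor(N-2)/2\rfloor$ disjoint pairs $(a,b)$ of coordinates other than $i$ and $i+1$. Define

$$f_n(\mathbf u)=\sum_{(a,b)}\operatorname{sign}(s_a[n]-s_b[n])\,(u_a-u_b).$$

The terms of $f_n(\mathbf s[n])$ are independent and bounded, with mean $1/3$. Given $\mathbf s[n]$, the terms of $f_n(\mathbf s[k])$ are independent and bounded, with mean zero.

By Hoeffding's inequality, outside an event of probability $L^2e^{-\Omega(N)}=o(1)$, we have $f_n(\mathbf s[n])>P/4$ and $f_n(\mathbf s[k])<P/8$ for all relevant $n$ and $k$. This contradicts $\sum_k\gamma_k\le2$.

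### B. Limits of the Sampling Step

The next result adapts constructions discussed in [23]. Consider any randomized procedure that sees the vectors $\mathbf z_k$ but not $\mathbf w$. Say that it *succeeds* if it returns $G\subseteq Z$ with $\#G>e^{-K}m$.

**Proposition 2.**

1. *Let $1\le K\le N/8$ and $\ell=\lfloor N/(4K)\rfloor$, and let $q$ be an integer with $\ell\le q\le N/4$. There are vectors $\mathbf z_k\in\mathbb R^N$ and a family of non-negative signals that satisfy the hypotheses on $v$ in Proposition 1, with $\Gamma=(1-1/\ell)^{-q}$ and $R=N$. Every procedure succeeds on some signal of this family with probability at most $\exp(-N\log\Gamma/(24K))$.*
2. *Let $N$ be even. If signed signals are allowed, with the amplitude conditions imposed on their absolute values, there is a family with $\Gamma\le N+1$ and $R=\sqrt N$. Every procedure succeeds on some signal of this family with probability at most $(N+1)e^K2^{-N}$.*

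The proof is in Appendix G. By the first part, the main exponent in (8) is optimal up to a factor $O(J)$ on these families. By the second, Proposition 1 is false without non-negativity. Both parts concern the sampling step only. They are not lower bounds for the separation problem.

## VIII. CONCLUSION

We have extended the CAMNS criterion from locally dominant sources to sources satisfying the counting condition (B). We have also given a method whose cost decreases as the ratio of zeros to cancellations grows. Dependent sources that satisfy Corollary 1 with inverse-polynomial $\alpha$ and $\tau$ are separated exactly with $\exp(O(\sqrt N\log N))$ samples and operations.

The results are theoretical. They assume noise-free data and exact arithmetic, the constants are large, and we report no simulations. We have not removed the logarithmic dependence on the dynamic range, nor proved a matching lower bound for separation itself. These two questions and the noisy case remain for future work.

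## APPENDIX

### A. Proof of Lemma 1

For part 1, the sample at which $\mathbf s_j$ alone is active gives $d(\mathbf s_i,\mathbf s_j)\ge1$. If $\mathbf v=\sum_k\theta_k\mathbf s_k\succeq\mathbf 0$, evaluation at these samples gives $\theta_k\ge0$ for all $k$. Hence $v[n]>0$ whenever $\theta_j\ne0$ and $s_j[n]>0$.

For part 2, condition on the positions of the zeros. Fix $j$ and $N$ indices at which $\mathbf s_j$ is positive. Given all other entries, the restriction of $\mathbf s_j$ to these indices has a density on $\mathbb R^N$. Almost surely, it lies outside the span of the restrictions of the other $N-1$ sources. Then no combination with $\theta_j\neq0$ vanishes at all $N$ indices. There are finitely many choices of $j$ and of the indices, so the claim follows.

For part 3, suppose that $\sum_k\theta_k\mathbf s_k=\mathbf 0$ with $\theta_j\neq0$. Then (B2) gives $d(\mathbf 0,\mathbf s_j)\le h$, whereas (B1) gives $d(\mathbf 0,\mathbf s_j)\ge m$. ∎

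### B. Proof of Lemma 2

Choose $B_1\subseteq G$ indexing a basis of $\operatorname{span}\{\mathbf z_n:n\in G\}$. Remove $B_1$ and repeat until $G$ is exhausted. This produces disjoint sets $B_1,B_2,\dots$, each of size at most $N$. There are therefore more than $Nh$ of them.

Their spans are nested non-zero subspaces of a space of dimension at most $N$, so at most $N$ different spans occur. Hence some $h+1$ of the sets have the same span. A vector of $\mathcal V_T$ that vanishes on one of these sets vanishes on all of them.

Let $B$ be one of these sets. Compute the span of $\mathcal F=\mathcal F(\mathcal V_T,B)$ as in Section III, and put $T'=\{j\in T:\mathbf s_j\in\mathcal F\}$.

Take $\mathbf v=\sum_{j\in T}\theta_j\mathbf s_j\in\mathcal F$ with $\theta_j\ne0$. The vector $\mathbf v$ vanishes on all $h+1$ sets. By (B2), $\mathbf s_j$ is positive at no more than $h$ of their elements. It therefore vanishes on one of the sets, and hence on $B$. Thus $j\in T'$, which proves that $\operatorname{span}\mathcal F=\mathcal V_{T'}$.

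Every source in $T$ that vanishes on $G$ belongs to $\mathcal F$. Finally, $B$ is a non-empty subset of $\Omega$, so some source in $T$ does not vanish on $B$. Hence $T'\ne T$. ∎

### C. Proof of Lemma 3

In one trial, draw $n_1,\dots,n_{N-1}$ independently and uniformly from $\{1,\dots,L\}$. Put $\mathcal C_l=\mathcal F(\mathcal V,\{n_1,\dots,n_l\})$, with $\mathcal C_0=\mathcal C$. Record $\mathcal C_{N-1}$ if it is a ray.

Fix $i$ and suppose that $\mathbf s_i\in\mathcal C_{l-1}$. If this face has dimension at least two, choose $\mathbf u\in\mathcal C_{l-1}\setminus\mathbb R\mathbf s_i$. By Theorem 1, the event $s_i[n_l]=0<u[n_l]$ has probability at least $(m-h)/L\ge1/(2\Gamma)$. On this event, $\mathcal C_l$ contains $\mathbf s_i$ and has smaller dimension. If the face is already a ray, it is preserved with probability at least $1/\Gamma$.

A trial therefore records the ray of $\mathbf s_i$ with probability at least $(2\Gamma)^{-(N-1)}$. After $\lceil(2\Gamma)^{N-1}\log(N/\varepsilon)\rceil$ trials, all sources have been recorded with probability at least $1-\varepsilon$.

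Remove duplicates. Then discard each recorded $\mathbf v$ for which another recorded $\mathbf u$ has $d(\mathbf v,\mathbf u)\le h$. By Theorem 1, exactly the sources remain. The cost is quadratic in the number of trials, up to polynomial factors, and $2\Gamma\le\Gamma^2$. ∎

### D. Proof of Proposition 1

The distribution $\mu_j$ is a function of the outcomes $o_0,\dots,o_{j-1}$, and the anchor always lies in its support. All sums at stage $j$ run over this support. Since $\sum_k\mu_j(k)\Vert\mathbf y_{j,k}\Vert^2=\operatorname{rank}\boldsymbol\Sigma_j\le N$, we have

$$\mu_j(H_j)\le1/16. \tag{11}$$

Put $\mathbf b_j=\boldsymbol\Sigma_j^{1/2}\mathbf w$. Each $\mathbf z_k$ in the support lies in the range of $\boldsymbol\Sigma_j$. Hence

$$\mathbf b_j^T\mathbf y_{j,k}=v[k],\qquad \Vert\mathbf b_j\Vert^2=\sum_k\mu_j(k)v[k]^2. \tag{12}$$

**1) Auxiliary sequences.** The following functions of the outcomes are used only in the analysis. Start with $\rho_0=1/\sigma$ and $\Pi_0=1$. Define

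$$\kappa_j=\tfrac12\rho_j^2\Vert\mathbf b_j\Vert^2,\qquad \lambda_j=\frac{2\rho_j}{\sqrt{1+\kappa_j}},$$

$$(\rho_{j+1},\Pi_{j+1})=\begin{cases}(\rho_j/2,\ \Pi_j),&o_j=*,\\ (\lambda_j,\ (1+\kappa_j)\Pi_j),&o_j\ne*.\end{cases}$$

Let $c_j$ count the outcomes equal to $*$ among $o_0,\dots,o_{j-1}$. The product $\rho_j^2\Pi_j$ is divided by $4$ at such an outcome and multiplied by $4$ otherwise. Also, $\lambda_j^2\Vert\mathbf b_j\Vert^2=8\kappa_j/(1+\kappa_j)\le8\log(1+\kappa_j)$. Therefore

$$\rho_J^2\Pi_J=\sigma^{-2}4^J16^{-c_J},\qquad \sum_{j:\,o_j\ne*}\lambda_j^2\Vert\mathbf b_j\Vert^2\le8\log\Pi_J. \tag{13}$$

**2) Three laws.** We compare the following laws of the run.

- $\mathsf P$ is the law of the actual procedure.
- Under $\mathsf P'$, the anchor is uniform on $Z$, and the final draws come from $\nu_J$, where $\nu_j=\mu_j(\cdot\mid Z)$.
- $\mathsf Q$ is the same as $\mathsf P'$, except that $\mathbf g_j$ has mean $-\lambda_j\mathbf b_j/\sqrt t$.

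The update rule for $\mu_j$ is the same in all three. We work under $\mathsf Q$ until part 5.

Fix the past outcomes, and let $\phi$ be the standard Gaussian density on $\mathbb R^D$. For every $k$ in the support of $\mu_j$, define

$$f_k(*)=1_{\{k\in H_j\}},\qquad f_k(o)=1_{\{k\notin H_j\}}\,\phi\big(o-\sqrt t\,\mathbf y_{j,k}+\lambda_j\mathbf b_j/\sqrt t\big).$$

This is a probability density with respect to a unit mass at $*$ plus Lebesgue measure. For $k\in Z$, it is the density of $o_j$ when the anchor is $k$.

Expand the square and use (12). For $k\notin H_j$ and $o\neq*$, we find that $f_k(o)$ equals $\phi(o-\sqrt t\,\mathbf y_{j,k})\,e^{\lambda_jv[k]}$ times a positive factor independent of $k$. The update in Table I is therefore

$$\mu_{j+1}(k)\ \propto\ \mu_j(k)\,f_k(o_j)\,\exp\big(-\lambda_jv[k]\,1_{\{o_j\ne*\}}\big). \tag{14}$$

On $Z$, this is Bayes' rule. By induction, $\nu_j$ is the conditional law of the anchor given the past outcomes. The conditional density of $o_j$ is thus $\bar f=\sum_{k\in Z}\nu_j(k)f_k$.

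Put $r_j(k)=\mu_j(k)/\mu_j(Z)$. By (14),

$$r_{j+1}(k)=r_j(k)\,\frac{f_k(o_j)}{\bar f(o_j)}\,\exp\big(-\lambda_jv[k]\,1_{\{o_j\ne*\}}\big).$$

Write $\mathbb E_j$ for expectation given the past outcomes. Integration against $\bar f$ gives

$$\begin{aligned}\mathbb E_j\big[r_{j+1}(k)\,1_{\{o_j=*\}}\big]&\le r_j(k)\,1_{\{k\in H_j\}},\\ \mathbb E_j\big[r_{j+1}(k)\,1_{\{o_j\ne*\}}\big]&\le r_j(k)\,e^{-\lambda_jv[k]}\,1_{\{k\notin H_j\}}.\end{aligned} \tag{15}$$

**3) The weight concentrates on $Z$.** Let $W=\{k:0<v[k]<\sigma/R\}$, and define

$$U_j=\sum_kr_j(k)=\frac1{\mu_j(Z)},\qquad F_j=\sum_kr_j(k)\big(1+\rho_j^2v[k]^2\big)=U_j(1+2\kappa_j).$$

Both quantities are at least one. By hypothesis, $U_0\le\Gamma$, $F_0\le2\Gamma$ and $r_0(W)\le1/N$.

We claim that $r_j(W)$, $16^{c_j}2^{-j}U_j$ and $\Pi_jF_j$ are supermartingales. The first claim is immediate from (15). For the second, (11) and (15) give

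$$\mathbb E_j\big[16^{c_{j+1}-c_j}U_{j+1}\big]\le U_j\big(16\mu_j(H_j)+1\big)\le2U_j.$$

For the third, use $(1+x^2)e^{-x}\le1$ with $x=\lambda_jv[k]\ge0$. Then (15) gives

$$\begin{aligned}\mathbb E_j[\Pi_{j+1}F_{j+1}]&\le\Pi_j\Big[(1+\kappa_j)\sum_{k\notin H_j}r_j(k)+\sum_{k\in H_j}r_j(k)\big(1+\tfrac14\rho_j^2v[k]^2\big)\Big]\\&\le\Pi_jU_j\big(1+\kappa_j+\tfrac12\kappa_j\big)\ \le\ \Pi_jF_j .\end{aligned}$$

Apply Markov's inequality to each of the three. With probability at least $5/8$,

$$r_J(W)\le8/N,\qquad 16^{c_J}\le8\Gamma\,2^J,\qquad \Pi_JF_J\le16\Gamma .$$

On this event, (13) and (7) yield

$$\sum_kr_J(k)v[k]^2\le\frac{\Pi_JF_J}{\rho_J^2\Pi_J}\le128\,\Gamma^2\,2^{-J}\sigma^2\le\frac{\sigma^2}{NR^2}.$$

The indices with $v[k]\ge\sigma/R$ therefore have $r_J$-mass at most $1/N$. Together with the bound on $r_J(W)$, this gives $U_J\le1+9/N$. So, with probability at least $5/8$,

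$$\mu_J(Z)^{8N}\ge e^{-72}\qquad\text{and}\qquad\Pi_J\le16\Gamma. \tag{16}$$

**4) The output is large.** Given the outcomes, the anchor and the $8N$ final draws are i.i.d. with law $\nu_J$. Among their $8N+1$ vectors, those outside the span of the others are linearly independent, so there are at most $N$ of them. By symmetry,

$$\mathsf Q[n_0\notin G]\le\frac N{8N+1}<\frac18. \tag{17}$$

Next, fix the past outcomes and take as a reference law the equal mixture of the unit mass at $*$ and $\mathcal N(-\lambda_j\mathbf b_j/\sqrt t,\mathbf I_D)$. The divergence of $f_k$ from this law is $\log2$ if $k\in H_j$. Otherwise it is

$$\log2+\tfrac t2\Vert\mathbf y_{j,k}\Vert^2\le\log2+8Nt.$$

The set $G$ is obtained from the outcomes using fresh randomness. The chain rule and data processing therefore give

$$I(n_0;G)\le J(\log2+8Nt)=J\log2+K/32 .$$

If $n_0$ and $G$ were independent, the event $\{n_0\in G,\ \#G\le e^{-K}m\}$ would have probability at most $e^{-K}$, because $n_0$ is uniform on $Z$. By (5) and $K\ge16J$, its probability under $\mathsf Q$ is at most

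$$\frac{(J+1)\log2}{K}+\frac1{32}\le\frac{\log 2}{8}+\frac1{32}<\frac18. \tag{18}$$

Let $\mathcal E$ be the event that the anchor and the final draws lie in $Z$, that (16) holds, and that $\#G>e^{-K}m$. By (16)–(18), $\mathsf Q(\mathcal E)\ge3/8$. On $\mathcal E$ we have $G\subseteq Z$, since $\mathbf w$ is orthogonal to every drawn vector.

**5) Return to the actual law.** Put $\boldsymbol\beta_j=-\lambda_j\mathbf b_j/\sqrt t$ when $n_0\notin H_j$, and $\boldsymbol\beta_j=\mathbf 0$ otherwise. In the latter case, let $\mathbf g_j$ be an unused standard Gaussian vector. The vector $\boldsymbol\beta_j$ is determined before $\mathbf g_j$ is drawn. Hence

$$\Lambda=\frac{d\mathsf Q}{d\mathsf P'}=\exp\Big(\sum_j\boldsymbol\beta_j^T\mathbf g_j-\frac12\sum_j\Vert\boldsymbol\beta_j\Vert^2\Big).$$

Its square is

$$\Lambda^2=\exp\Big(\sum_j2\boldsymbol\beta_j^T\mathbf g_j-2\sum_j\Vert\boldsymbol\beta_j\Vert^2\Big)\cdot\exp\Big(\sum_j\Vert\boldsymbol\beta_j\Vert^2\Big).$$

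The first factor has mean one under $\mathsf P'$. On $\mathcal E$, the second is at most $(16\Gamma)^{8/t}$, by (13) and (16). The Cauchy–Schwarz inequality gives

$$\tfrac9{64}\le\mathsf Q(\mathcal E)^2\le\mathsf P'(\mathcal E)\,(16\Gamma)^{8/t}.$$

Finally,

$$\mathsf P(\mathcal E)=\frac{\#Z}{\#\Omega}\;\mathbb E_{\mathsf P'}\big[\mu_J(Z)^{8N}1_{\mathcal E}\big]\ge\Gamma^{-1}e^{-72}\,\mathsf P'(\mathcal E).$$

Since $9/64>e^{-2}$ and $8/t=2048NJ/K$, this proves (8). ∎

### E. Proof of Theorem 2

Since $N\Gamma R\ge4$, we have

$$\log(N\Gamma R)\le J\le6\log_2(N\Gamma R). \tag{19}$$

Suppose first that the method stops in Step 1. Then $\log(m/h)=K+2\log N<18J$. By (19), the minimum in (9) is bounded below by a positive absolute constant. The theorem then follows from Lemma 3.

Now suppose that the method continues. By Lemma 2, the list always consists of source subspaces. After Step 4 it has at most $N$ members. Step 4 preserves the sum of the list. By linear independence, a source lies in a sum of source subspaces only if it lies in one of them. Step 4 therefore loses no source.

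Assume that, at the start of a round, every source belongs to a listed subspace. Fix $i$ and a listed $\mathcal V_T$ with $i\in T$. If $\#T=1$, this subspace is unchanged in Step 3.

Otherwise, apply (B1) with some $j\in T\setminus\{i\}$. It shows that $\mathbf s_i$ has at least $m$ zeros in $\Omega$. There are two cases.

- If $h=0$, one of the singletons is such a zero.
- If $h\ge1$, Proposition 1 applies to $\mathbf s_i$ with $\sigma=\Vert\mathbf s_i\Vert/\sqrt L$, by (2). Except with probability $\varepsilon/N^2$, some run returns more than $e^{-K}m=N^2h$ zeros of $\mathbf s_i$.

In both cases, Lemma 2 produces a smaller source subspace containing $\mathbf s_i$.

A union bound over sources and rounds shows that no source is lost, with probability at least $1-\varepsilon$. Each round lowers the largest dimension in the list, as long as it exceeds one. After $N-1$ rounds, the list consists of the $N$ source lines.

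For $h=0$, the cost is polynomial. For $h\ge1$, we have $J\le K\le\log L$, so each run of Table I has polynomial cost. The total cost is then $p^{-1}$ times a polynomial. Moreover,

$$\Gamma\le L,\qquad \log(16\Gamma)\le5\log\Gamma,\qquad \log(m/h)=K+2\log N\le2K.$$

The last inequality gives $J/K\le\min\{1,\,2J/\log(m/h)\}$. Substituting these bounds and (19) into (8) yields (9). The claim about scales follows from Theorem 1. ∎

### F. Proof of Corollary 1

The second hypothesis forces $\alpha\le1/2$. Take

$$m=\lceil\alpha L/2\rceil,\qquad h=N-1,\qquad R=10\sqrt N/\tau,\qquad \varepsilon=0.05.$$

By Lemma 1, (B2) holds almost surely. By (10), $m/h\ge\alpha L/(2N)\ge\sqrt L>2$. The remaining hypotheses of Theorem 2 are checked as follows.

- By the Chernoff bound, (B1) fails with probability at most $N^2e^{-\alpha L/8}$.
- By the Chernoff bound, outside an event of probability $Ne^{-\alpha L/(8N)}$, each source has at most $\alpha L/(2N)\le m/N$ values in $(0,\tau)$.
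- By Markov's inequality, outside an event of probability $0.01$, every source satisfies $\Vert\mathbf s_i\Vert/\sqrt L\le10\sqrt N$.

The last two statements give (2). By (10), the three failure probabilities sum to less than $0.05$.

Finally, $\Gamma\le2/\alpha\le\alpha^{-2}$ and $N\Gamma R\le(N/(\alpha\tau))^4$. The exponent in (9) is therefore

$$O\Big(\frac{N\log(1/\alpha)\log(N/(\alpha\tau))}{\log L}\Big)=O(\log L),$$

where the last step uses (10). ∎

### G. Proof of Proposition 2

In both parts we choose $\mathbf w$ at random and bound the success probability of each fixed output $G$. Averaging over the randomness of the procedure then gives the claim.

For part 1, let $k$ range over the $L=\ell^N$ words of length $N$ on $\ell$ letters. Let $\mathbf z_k$ indicate the positions at which the first letter of the alphabet occurs. Let $\mathbf w$ be the indicator of a uniformly random set of $q$ positions.

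The signal takes values in $\{0,\dots,q\}$ and has exactly $m=L(1-1/\ell)^q$ zeros. The hypotheses hold with $\sigma=q$ and $R=N$, and $\Gamma\ge e$ because $q\ge\ell$.

Suppose that $\#G>e^{-K}m$. Let $u$ be the number of positions at which all $\mathbf z_k$ with $k\in G$ vanish. Then $\#G\le L(1-1/\ell)^u$, which forces $u<q+K\ell\le N/2$. Success requires the support of $\mathbf w$ to lie among these $u$ positions. This has probability at most $2^{-q}$. Finally,

$$q\ge(\ell-1)\log\Gamma\ge\frac{N\log\Gamma}{16K},$$

and $(\log2)/16>1/24$.

For part 2, let $\mathbf z_k$ range over $\{\pm1\}^N$, and let $\mathbf w$ be uniform on the same set. The signal has $m=\binom N{N/2}\ge2^N/(N+1)$ zeros. Its root mean square is $\sqrt N$, and its non-zero values have magnitude at least $2$.

A subspace of dimension $r$ contains at most $2^r$ sign vectors, since its points are determined by some $r$ coordinates. If the vectors indexed by $G$ span a space of dimension $r$, then $\#G\le2^r$. At most $2^{N-r}$ choices of $\mathbf w$ are orthogonal to this space. The success probability is thus at most $1/\#G<e^K/m$. ∎
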